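# Sharp Error Bounds for Linear Coherent Observers of Finite-Level Systems with and without Pure Field Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately quantum harmonic oscillators can estimate an $n$-level system. The estimates are affine in the oscillator variables, and the error is the sum of the mean square errors of the generalized Gell-Mann matrices. Measurement-based estimates have error at least $2(n-1)$. For every $n$, we find the exact minimum of the error over all joint states. It is below $2(n-1)$ by at most $2/3$, and equals $1.7219\ldots$ for $n=2$. We then consider stable, time-invariant cascades with vacuum inputs and pure field coupling. The least steady-state error over all two-level plants and all linear observers is exactly $1+\sqrt3/2=1.8660\ldots$. Finally, if a bilinear interaction Hamiltonian is allowed, suitable plant–observer pairs have long-time average error arbitrarily close to the minimum over all states, for every $n$.

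## I. Introduction

A two-level system that drives a cavity through a travelling field is a basic interconnection in quantum optics. Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James [1] characterized the quantum stochastic differential equations (QSDEs) that describe such bilinear-linear cascades. Their motivating question was whether the oscillator can serve as a Luenberger observer for the two-level source. They also proposed extending the model by an interaction Hamiltonian. It is therefore natural to ask how well such an observer can work, and how much the extension can gain.

Coherent observers that track mean values were constructed for linear plants in [2] and for $n$-level plants in [3]. A directly coupled oscillator can estimate one variable of a qubit in a time-averaged sense [4]. For linear plants, mean square designs were compared with measurement-based filters in [5], and least squares estimation from noncommuting outputs was developed in [6]. The closest work on finite-level plants is that of Vladimirov and Petersen [7], who derive the optimal measurement-based Luenberger observer of a given plant. These works do not identify the least error that a linear coherent observer can reach when the plant is also free.

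A benchmark comes from local uncertainty relations [8], [9], which imply that mutually commuting estimates have error at least $2(n-1)$. Entanglement can violate this bound. A second $n$-level system can even give zero error, and cascades of matched systems are known to have entangled pure steady states [10]. Oscillator variables, however, have scalar commutators, and this limits how well they can imitate the generators of $SU(n)$.

The goal of this paper is to compute that limit in two settings: for arbitrary joint states, and for the steady states of the cascades of [1]. For a two-level plant the outcome is as follows. Each entry is an infimum over plants and observers.

| Observer | Least error |
|---|---|
| Measurement-based (known) | $2$ |
| Linear, pure field coupling, steady state | $1+\sqrt3/2=1.8660\ldots$ |
| Linear, with a bilinear interaction Hamiltonian, long-time average | $1.7219\ldots$ |
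| Linear, arbitrary joint state | $1.7219\ldots$ |

Section II describes the models, and Section III collects relations between second moments. Section IV gives the bound for arbitrary states. Section V treats long-time behaviour with and without an interaction Hamiltonian. Section VI concludes, and the proofs are in the appendix.

## II. Finite-Level Plants and their Linear Observers

### A. Notation

Let $d=n-1$. The plant variables $x=(x_\alpha)$ are $n^2-1$ traceless Hermitian matrices with $\operatorname{Tr}x_\alpha x_\beta=2\delta_{\alpha\beta}$. For $n=2$ they are the Pauli matrices, and $\sigma_\pm=(\sigma_1\pm i\sigma_2)/2$. Quantum expectation is denoted by $\mathbb E$. Inner products are antilinear in the first argument. The vector $e_i$ is the $i$th coordinate vector, and $z_+=\max(z,0)$.

### B. Linear estimates

The observer consists of finitely many oscillators, whose quadratures commute with the plant variables. All states are assumed to give the quadratures finite second moments.

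**Definition 1.** A *linear estimate* is a vector $\hat x$ whose entries are real affine functions of the oscillator quadratures. Its *error* is
$$J=\sum_\alpha\mathbb E\,(x_\alpha-\hat x_\alpha)^2 .$$

In every state, $\sum_\alpha\operatorname{Var}x_\alpha\ge2(n-1)$, with equality for pure states [9, Eq. (8)]. By the spectral theorem, any observables $\hat x_\alpha$ that commute with one another and with $x$ therefore satisfy
$$J\ge2(n-1).\tag{1}$$
This covers all measurement-based filters, linear or not.

### C. Cascades with pure field coupling

Consider a two-level plant driven by $m$ vacuum fields, with an arbitrary Hamiltonian and coupling operators $L_k=\frac12(C_{k1}+iC_{k2})^Tx$, where $C_{k1},C_{k2}\in\mathbb R^3$. In the quadratures of [1],
$$dx=(A_0+Ax)\,dt+\sum_k\big(x\times C_{k2}\,d\bar W_{k1}-x\times C_{k1}\,d\bar W_{k2}\big),\qquad dy_{kj}=C_{kj}^Tx\,dt+d\bar W_{kj}.\tag{2}$$
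Here
$$A_0=\sum_kC_{k1}\times C_{k2},\qquad A+A^T=S-(\operatorname{Tr}S)I,\qquad S=\sum_{k,j}C_{kj}C_{kj}^T .$$

**Definition 2.** A *stable cascade* consists of a plant (2) with $A$ Hurwitz, followed by a physically realizable, time-invariant linear QSDE with Hurwitz drift matrix. The latter is driven by $y$ and possibly by further independent vacuum fields. A fixed linear estimate is read from its variables.

The first and second moments of a stable cascade satisfy a block triangular linear system with Hurwitz diagonal blocks. Hence $J_\infty=\lim_{t\to\infty}J(t)$ exists and does not depend on the initial state. The cascades of [1] have $m=1$.

## III. Some Second Moment Relations

Fix a joint state and purify it. In an eigenbasis of the plant's reduced state, the purification is
$$\psi=\sum_{i=0}^d|i\rangle\otimes\psi_i,\qquad\langle\psi_i,\psi_j\rangle=p_i\delta_{ij}.$$
The symmetrized covariance matrix of the quadratures is positive definite, by the uncertainty principle. We may therefore choose a basis $(\xi_b)$ of the centred quadratures with $\operatorname{Re}\mathbb E\,\xi_b\xi_c=\delta_{bc}$. Define
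$$M^b_{ij}=\langle\psi_i,\xi_b\psi_j\rangle,\qquad r_{ij}=\sum_b|M^b_{ij}|^2,\qquad \pi(v)=\sum_b\Big(\sum_jv_jM^b_{jj}\Big)^2\quad(v\in\mathbb R^n).$$
Each $M^b$ is Hermitian and traceless, and $\pi(e_i)=r_{ii}$.

**Lemma 1.** The least error of a linear estimate in the state $\psi$ is $2(n-1-G)$, where
$$G=\sum_ip_i^2-1+\sum_{i,j}r_{ij}.$$

Put $X_{ij}=\sum_b\overline{M^b_{ij}}\,\xi_b$. Then
$$X_{ij}^\dagger=X_{ji},\qquad\langle\psi_i,X_{ij}\psi_j\rangle=r_{ij},\qquad\|X_{ij}\psi\|^2+\|X_{ji}\psi\|^2=2r_{ij}.$$
For $i\ne j$ with $r_{ij}>0$, set
$$s_{ij}=\frac{\|X_{ij}\psi\|^2}{2r_{ij}},\qquad \kappa_{ij}=\frac{r_{ij}}{2\,[(1-p_j)s_{ji}+p_js_{ij}]}.$$
Set $\kappa_{ij}=0$ when $r_{ij}=0$. We have $s_{ij}+s_{ji}=1$, and the Cauchy–Schwarz inequality gives
$$r_{ij}\le2p_is_{ij}.\tag{3}$$

The commutation relations enter through the next lemma, which rests on an operator form of Lagrange's identity.

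**Lemma 2.** For every $i$ and every $v\in\mathbb R^n$,
$$\pi(v)+\sum_{j\ne i}\kappa_{ij}(v_i-v_j)^2\le\sum_jp_jv_j^2-\Big(\sum_jp_jv_j\Big)^2 .$$

**Lemma 3.** Let $3/7\le\alpha\le1/2$, $i\neq j$, and $p_i,p_j\le\alpha$. Then:

i. $2r_{ij}\le\frac{4\alpha}{1+\alpha}(\kappa_{ij}+\kappa_{ji})$.

ii. If $p_i=\alpha$, then $2r_{ij}\le\kappa_{ij}+3\alpha\kappa_{ji}$.

## IV. The Bound for Arbitrary States

Define
$$f_n(\nu)=\frac{(n-1)\,\nu\,(2-3n\nu+2n\nu^2)}{1+2\nu},\qquad g_n=\max_{0\le\nu\le1/d}f_n(\nu),\qquad J_n=2(n-1-g_n).$$

**Theorem 1.** Let $n\ge2$. In every joint state of an $n$-level system and finitely many oscillators, every linear estimate satisfies $J\ge J_n$. Equality is attained with $d$ oscillators $a_1,\dots,a_d$ in the state
$$\psi_*=\sqrt{1-d\nu}\;|0\rangle|\mathrm{vac}\rangle+\sqrt\nu\sum_{k=1}^d|k\rangle\,a_k^\dagger|\mathrm{vac}\rangle,\tag{4}$$
where $\nu$ maximizes $f_n$. The sequence $g_n$ is nondecreasing with limit $1/3$, and
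$$J_2=12\sin\tfrac\pi{18}\,\big(1-\sin\tfrac\pi{18}\big)=1.7219\ldots$$

*Remark:* No dynamics appear in Theorem 1. It holds at every time, whether the interconnection is direct, time-varying, nonlinear or in feedback. Only the estimate has to be linear. In particular, no such observer improves on (1) by more than $2/3$, whatever the number of levels or oscillators.

## V. Long-Time Error Bounds

### A. Pure field coupling

The second main result gives the exact limit for the model of [1].

**Theorem 2.** Every stable cascade with a two-level plant satisfies
$$J_\infty\ge1+\frac{\sqrt3}2 .$$
Equality is attained with two fields and one oscillator. With one field and one oscillator, the infimum of $J_\infty$ has the same value.

*Remark:* The optimal cascade violates (1). Its linear observer therefore has smaller error than every measurement-based filter of every two-level plant.

### B. Interaction Hamiltonians

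Now let a Hamiltonian that is bilinear in the plant variables and the oscillator quadratures be added to the cascade, as proposed in [1]. The series product [11] contributes a Hamiltonian of the same form, so the total bilinear term becomes arbitrary.

**Theorem 3.** For every $n\ge2$ and $\varepsilon>0$, there are a time-invariant network and a fixed linear estimate with the following properties. The network consists of an $n$-level system and $2(n-1)$ oscillators, with vacuum inputs, linear coupling operators and a bilinear Hamiltonian. If the oscillators start in the vacuum, then for every initial plant state
$$\limsup_{T\to\infty}\frac1T\int_0^TJ(t)\,dt\le J_n+\varepsilon .$$

The construction uses the familiar idea of confining a system to a dark subspace by strong dissipation [12]. Theorems 1–3 together give the following.

**Corollary 1.** For two-level plants and linear observers, allowing a bilinear interaction Hamiltonian lowers the infimum of the long-time average error from $1+\sqrt3/2$, its value for stable cascades, to $J_2$. No other interconnection lowers it further.

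## VI. Conclusions and Future Research

An oscillator observer of a two-level system can beat all measurement-based filters, but only by a bounded amount. That amount was computed exactly for stable cascades with pure field coupling. It was also computed, for every number of levels, when an interaction Hamiltonian is allowed.

For $n\ge3$, Theorem 1 bounds the steady-state error of cascades from below, but the exact cascade constant is not determined here. It would also be of interest to find the corresponding bounds for weighted errors and for estimates that are polynomials of a given degree.

## Appendix: Proofs of Results

### Proof of Lemma 1

By orthogonal projection, the best estimate is $\hat x_\alpha=\mathbb Ex_\alpha+\sum_b\mathbb E(x_\alpha\xi_b)\xi_b$. Completeness of the $x_\alpha$ gives
$$\sum_\alpha x_\alpha^2=2\Big(n-\frac1n\Big),\qquad \sum_\alpha(\mathbb Ex_\alpha)^2=2\Big(\sum_ip_i^2-\frac1n\Big),\qquad\sum_\alpha(\mathbb Ex_\alpha\xi_b)^2=2\sum_{i,j}|M_{ij}^b|^2 .$$
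The least error is the first quantity minus the second, minus the third summed over $b$. ∎

### Proof of Lemma 2

For any complex linear combinations $Y_0,\dots,Y_d$ of the $\xi_b$,
$$\Big\|\sum_jY_j\psi_j\Big\|^2+\sum_{j<l}\|Y_j^\dagger\psi_l-Y_l^\dagger\psi_j\|^2=\sum_j\big[(1-p_j)\|Y_j^\dagger\psi\|^2+p_j\|Y_j\psi\|^2\big].\tag{5}$$
Indeed, the cross terms on the left are $\langle\psi_j,[Y_j^\dagger,Y_l]\psi_l\rangle$ with $j\ne l$. They vanish because the commutator is a scalar. The remaining terms are $\|Y_j^\dagger\psi\|^2+p_j[Y_j^\dagger,Y_j]$, and $[Y_j^\dagger,Y_j]=\|Y_j\psi\|^2-\|Y_j^\dagger\psi\|^2$. Only the weak form of the commutation relations is used, which is valid under finite second moments.

Both sides of the lemma are unchanged when a constant is added to $v$, so assume $\sum_jp_jv_j=0$. Let $Q$ denote its left side. Choose
$$Y_i=\sum_lv_lX_{ll},\qquad Y_j=(v_i-v_j)\frac{\kappa_{ij}}{r_{ij}}X_{ij}\quad(j\ne i),$$
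with $Y_j=0$ if $r_{ij}=0$. Then $Y_i$ is self-adjoint, $\|Y_i\psi\|^2=\pi(v)$, and the right side of (5) equals $Q$. Hence the tuple
$$\Big(\sum_jY_j\psi_j,\ \ (Y_j^\dagger\psi_i-Y_i\psi_j)_{j\ne i}\Big)$$
has squared norm at most $Q$. Its inner product with $(v_i\psi_i,\ (-v_j\psi_j)_{j\ne i})$ is
$$\sum_{j\ne i}\kappa_{ij}(v_i-v_j)^2+\sum_jv_j\langle\psi_j,Y_i\psi_j\rangle=Q .$$
The Cauchy–Schwarz inequality gives $Q^2\le Q\sum_jp_jv_j^2$. ∎

### Proof of Lemma 3

Let $r=r_{ij}>0$ and $s=s_{ij}$. Since $p_j\le1/2$, the bracket in the definition of $\kappa_{ij}$ is at most $\max(1-s,1/2)$. Thus $2\kappa_{ij}\ge(1+s)r$.

If $s\le1/2$ or $p_i=\alpha$, the bracket in $\kappa_{ji}$ is at most $\alpha+(1-2\alpha)s$. By convexity,
$$2\kappa_{ji}\ge\Big(\frac1\alpha-\frac{1-2\alpha}{\alpha^2}s\Big)r .$$
For (i), assume $s\le1/2$ by symmetry and use $(1-2\alpha)/\alpha^2\le1$. For (ii), use $(1-2\alpha)/\alpha\le1/3$. ∎

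### Proof of Theorem 1

We show that $G\le g_n$. Let $p=p_0$ be the largest of the $p_i$, and let $k,l$ range over $1,\dots,d$. With
$$\tau=d\nu,\qquad\theta=1+2\nu,\qquad h=\tau(4/\theta-1),$$
we have
$$f_n(\nu)=(1-\tau)h-\tau(1-\nu).\tag{6}$$
For $d\ge2$, take $\tau=1/4$ and put $\epsilon=1/(2d)\le1/4$. Then $4f_n=\frac3{1+\epsilon}-\frac74+\frac\epsilon2\ge1-\epsilon$, because $\frac3{1+\epsilon}+\frac{3\epsilon}2$ decreases on $[0,1/4]$ and exceeds $11/4$ at $1/4$. Hence
$$g_n\ge\frac14\Big(1-\frac1{2d}\Big)\ge\frac3{16}\qquad(d\ge2).\tag{7}$$

*Step 1: $p<1/2$.* Here $d\ge2$. Lemma 2 with $v=e_i$ gives
$$r_{ii}+\sum_{j\ne i}\kappa_{ij}\le p_i(1-p_i).\tag{8}$$
If $p\le3/7$, Lemma 3(i) with $\alpha=3/7$ gives $\sum_{i,j}r_{ij}\le\frac65(1-\sum_ip_i^2)$. Thus $G\le\frac15(1-\frac1n)\le g_n$, by (7) and $n\le2d$.

If $p>3/7$, add the inequalities (8) with weight $1$ for $i=0$ and weight $3p$ otherwise. Apply Lemma 3 with $\alpha=p$, using (ii) for the pairs $(0,k)$ and (i) for the pairs $(k,l)$. Since $3p\ge4p/(1+p)$,
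$$G\le(3p-1)\sum_kp_k(1-p_k)\le(3p-1)(1-p)\Big(1-\frac{1-p}d\Big).$$
The right side increases on $[3/7,1/2]$, so it is at most $\frac14(1-\frac1{2d})\le g_n$.

*Step 2: constraints for $p\ge1/2$.* Suppose $r_{0k}>0$ and put $s=r_{0k}/(2p)$. By (3), $s\le s_{0k}$. The brackets in $\kappa_{0k}$ and $\kappa_{k0}$ are nonincreasing in $s_{0k}$, so
$$\kappa_{0k}\ge\frac{ps}{1-p_k-(1-2p_k)s},\qquad\kappa_{k0}\ge\frac{ps}{p-(2p-1)s}.$$
Lemma 2 with $i=k$ and $v=e_k/p_k-e_0/p$ gives $\kappa_{k0}\le pp_k/(p+p_k)<p$. This forces $s<1/2$, so we can write $s=\nu_k/(1+2\nu_k)$. Then
$$r_{0k}=\frac{2p\nu_k}{1+2\nu_k},\qquad\kappa_{k0}\ge\frac{p\nu_k}{p+\nu_k},\qquad0\le\nu_k\le p_k,\qquad\kappa_{0k}\ge\frac{p\nu_k}{1-p_k+\nu_k}\ge p\nu_k .$$
The third relation follows by comparing the two bounds on $\kappa_{k0}$. If $r_{0k}=0$, set $\nu_k=0$.

Let $\nu$ be the mean of the $\nu_k$, with $\tau,\theta,h$ as above. Put
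$$\Delta=1-p-\tau\ge0,\qquad K=\sum_{k\ne l}\kappa_{kl}.$$
Inequality (8) for $i=0$ gives $r_{00}\le p\Delta$. For $t\ge0$, Lemma 2 with $i=k$ and $v=e_k-(t/p)e_0$, together with the lower bound on $\kappa_{k0}$, gives
$$\pi\big(e_k-\tfrac tpe_0\big)+\sum_{l\ne k}\kappa_{kl}\le p_k-\nu_k+\frac{(\nu_k-t)^2}{p+\nu_k}-(p_k-t)^2.\tag{9}$$
Taking $t=\nu_k$ and summing shows $K\le\Delta$.

Now take $t=\nu$. Since each $M^b$ is traceless, $\sum_k\pi(e_k-\frac\nu pe_0)\ge\sum_kr_{kk}+\frac{2\nu}pr_{00}$. Therefore
$$\sum_kr_{kk}+K+\sum_kp_k^2\le\Delta-\frac{2\nu}pr_{00}+\tau\nu+2\nu\Delta+\sum_k\frac{(\nu_k-\nu)^2}{p+\nu_k}.$$
Lemma 3(i) with $\alpha=1/2$ gives $\sum_{k\ne l}r_{kl}\le\frac43K$. Also,
$$\sum_k2r_{0k}=\frac{4p\tau}\theta-\sum_k\frac{8p(\nu_k-\nu)^2}{\theta^2(1+2\nu_k)} .$$
Insert these relations in $G$. Use $p^2-1=-(1+p)(\tau+\Delta)$, $r_{00}\le p\Delta$ and $p+\nu_k\ge(1+2\nu_k)/2$. The result is
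$$G\le ph-\tau(1-\nu)+(2\nu-p)_+\Delta+\frac K3+R,\qquad R=2\Big(1-\frac{4p}{\theta^2}\Big)\sum_k\frac{(\nu_k-\nu)^2}{1+2\nu_k}.\tag{10}$$
By (6), the first two terms equal $f_n(\nu)-h\Delta$.

*Step 3: conclusion for $p\ge1/2$.* If $d=1$, then $K=R=0$ and $h\ge\nu\ge(2\nu-p)_+$, since $\nu\le1/2\le p$. Thus $G\le f_2(\nu)$.

If $d\ge2$, then $\nu\le1/4$ and $(2\nu-p)_+=0$. There are three cases.

- Suppose $\theta^2\le4p$ and $h\ge1/3$. Then $R\le0$ and $K/3\le h\Delta$, so $G\le f_n(\nu)$.
- Suppose $\theta^2\le4p$ and $h<1/3$. Since $\tau\ge\tau(1-\nu)\ge h/3$ and $K\le1-p-\tau$,
$$G\le\Big(p-\frac49\Big)h+\frac{1-p}3\le\frac5{27}<\frac3{16}.$$
- Suppose $\theta^2>4p$. Then $\nu>1/5$, which forces $d=2$, $\tau>2/5$ and $\Delta<1/10$. Since $4p/\theta<\theta$, the first two terms of (10) are at most $\tau(3\nu-p)\le1/8$. Moreover, $R\le\frac29\cdot2\nu^2\le\frac1{36}$. Hence $G\le\frac18+\frac1{30}+\frac1{36}<\frac3{16}$.

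Together with (7), this proves $G\le g_n$.

*Step 4: equality and values.* In the state (4), the quadratures $a_k+a_k^\dagger$ and $i(a_k^\dagger-a_k)$ have mean zero and covariance $(1+2\nu)I$. The only nonzero $r_{ij}$ are $r_{0k}=r_{k0}=2(1-\tau)\nu/\theta$. This gives $G=f_n(\nu)$.

Adding an unoccupied level leaves $G$ unchanged, so $g_n$ is nondecreasing. As $d\to\infty$, (6) converges uniformly in $\tau\in[0,1]$ to $\tau(2-3\tau)$, whose maximum is $1/3$. For $n=2$, the critical points satisfy $8\nu^3-6\nu+1=0$. The maximizer is $\nu=\sin(\pi/18)$, where $f_2=1-6\nu(1-\nu)$. ∎

### Proof of Theorem 2

*Step 1: reduction to a Riccati equation.* Start the plant in its stationary state and the observer in the vacuum. Write the stationary mean as $r=ue$, with $|e|=1$ and $u\ge0$, and put $w=1-u^2$.

The estimate $\hat x(t)$ is an affine function of the past of $y$, plus a centred term independent of the plant and its inputs. Its error is therefore at least that of the orthogonal projection $\bar x(t)$ of $x(t)$ onto such affine functions, for the real inner product $\operatorname{Re}\mathbb E(\xi\eta)$.

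For this inner product, (2) is a linear system driven by processes with orthogonal increments. The Kalman–Bucy equations depend only on second moments [13], so they apply; see [6], [7] for their use with quantum outputs. The symmetrized covariance $\Pi(t)$ of $\bar x(t)$ satisfies $\Pi(0)=0$ and
$$\dot\Pi=A\Pi+\Pi A^T+\sum_{k,j}K_{kj}K_{kj}^T,$$
$$K_{k1}=PC_{k1}+r\times C_{k2},\qquad K_{k2}=PC_{k2}-r\times C_{k1},\qquad P=I-rr^T-\Pi .$$
By stationarity, $\Pi(t)$ is nondecreasing. It is also bounded, so it converges to an equilibrium $\Pi$. Hence $J_\infty\ge2+w-\operatorname{Tr}\Pi$.

Let $v$ be a unit eigenvector of $\Pi(t)$ with eigenvalue $\lambda$. The estimate $r+vv^T(\bar x(t)-r)$ has error $2+w-\lambda$. Its entries commute with each other, and with $x(t)$ by the nondemolition property. Thus (1) gives $0\preceq\Pi\preceq wI$.

It remains to prove
$$\operatorname{Tr}\Pi\le w+\delta,\qquad\delta=1-\sqrt3/2 .\tag{11}$$
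We may assume $w>0$, and rescale time so that $\operatorname{Tr}S=1$.

*Step 2: an equation for each eigenvalue.* For $v\in\mathbb R^3$, define $c(v)\in\mathbb C^m$ by $c(v)_k=v^T(C_{k1}+iC_{k2})$. In this proof, $\mathbb C^m$ carries the real part of its usual inner product.

Let $v=\alpha e'+\gamma e$ be a unit eigenvector of $\Pi$, where $e'\perp e$ is a unit vector. Let $\lambda$ be its eigenvalue and put $\mu=w-\lambda\ge0$. Define
$$c_1=c(e'),\qquad c_2=-i\,c(e\times e'),\qquad c_3=c(e),$$
so that $\sum_j\|c_j\|^2=1$. The equation $e^T(A_0+Ar)=0$ reads
$$2\langle c_1,c_2\rangle=u(\|c_1\|^2+\|c_2\|^2).\tag{12}$$
Set
$$X=\|\alpha c_1+\gamma c_3\|^2,\qquad T=\alpha^2\|c_2\|^2,\qquad D=1-X-T,$$
$$Z=\|c_3\|^2,\qquad z=u^2\gamma^2Z,\qquad\chi=2u\alpha\gamma\langle c_2,c_3\rangle .$$
Since $X\le\|c_1\|^2+\|c_3\|^2$, we have $D\ge\gamma^2\|c_2\|^2$. Consequently,
$$T+z+\chi=\|\alpha c_2+u\gamma c_3\|^2\ge0,\qquad\chi^2\le4u^2\alpha^2ZD.\tag{13}$$
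The number $Z$ does not depend on $v$. Summing over an orthonormal eigenbasis gives
$$\sum X=1,\quad\sum T=1-Z,\quad\sum\chi=0,\quad\sum\gamma^2=1,\quad\sum\alpha^2=2.\tag{14}$$
For the third sum, use $\alpha c_2=-ic(e\times v)$ and $\sum\gamma v=e$.

The vector with entries $v^T(K_{k1}+iK_{k2})$ is $g-\lambda c(v)$, where $g=\alpha(c_1-uc_2)+w\gamma c_3$. The $(v,v)$ entry of the equilibrium equation is therefore
$$\lambda(1-X)=\|g-\lambda c(v)\|^2 .$$
Using (12), one finds
$$\|g\|^2=w(X-z-\chi),\qquad2\langle g,c(v)\rangle=(1+w)X-u^2T-z-\chi .$$
Substitution yields
$$\mu(1-\lambda)X=\lambda D+\lambda wT+\mu(z+\chi).\tag{15}$$
If $\mu=0$, then $D=T=\chi=0$ and $X=1$.

*Step 3: extreme values of $w$.* Equation (15) and $z+\chi\ge-T$ give $\lambda\le w(X+T)$. Hence $\operatorname{Tr}\Pi\le2w$.

Equation (15) also gives $\mu(X-z-\chi)\ge\lambda\mu$, so $\lambda\le X-z-\chi$. When $\mu=0$, the same conclusion follows from $z\le u^2$. Hence $\operatorname{Tr}\Pi\le1$.

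This proves (11) unless $\delta\le w\le1-\delta$, which we now assume.

*Step 4: a linear majorant.* Put
$$\beta=\frac{3-\sqrt3}{12},\qquad s=\delta-\beta=\frac{9-5\sqrt3}{12},\qquad b=w+s-\beta .$$
Then $u^2\ge s$. Also $bu^2\ge s$, since $bu^2$ is concave in $w$ and exceeds $0.04>s$ at both endpoints. We claim that
$$\Psi:=(w+s)X+\beta T-b\chi+Z\big(\tfrac\delta2\alpha^2-s\gamma^2\big)-\lambda\ \ge\ 0.\tag{16}$$
By (14), summing (16) over the eigenbasis gives (11).

The claim is immediate if $\mu=0$. Otherwise, define
$$\Xi=\frac{\mu+s}{\mu(1-\lambda)}\ge1,\qquad k=b-\Xi\mu=\lambda-\beta-\Xi\mu\lambda .$$
Write $\lambda=\lambda(X+T+D)$ in (16) and eliminate $X$ by (15). This gives
$$\Psi=(\Xi-1)\lambda D+(\Xi\lambda^2-k)T-k\chi+\Xi\mu z+Z\big(\tfrac\delta2\alpha^2-s\gamma^2\big).\tag{17}$$
If $k\le0$, the terms containing $T,\chi,z$ equal $\Xi\lambda^2T-k(T+z+\chi)+bz$. Then $\Psi\ge0$, by (13) and $bu^2\ge s$.

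Suppose $k>0$. Then $\lambda>0$, and
$$k=\frac{\lambda\zeta}{1-\lambda},\qquad\zeta=1+\beta-s-\lambda-\frac\beta\lambda-\mu>0 .$$
Since $\Xi\mu u^2=u^2(\mu+s)/(\mu+u^2)\ge s$, the term $\Xi\mu z$ dominates $s\gamma^2Z$. By (13), it is enough to show that $\Xi\lambda^2\ge k$ and $\frac\delta2(\Xi-1)\lambda\ge u^2k^2$. As $u^2\le1-\lambda$, these follow respectively from
$$\zeta\le\lambda+\frac{\lambda s}\mu,\qquad\qquad\zeta^2\le\frac\delta2\Big(1+\frac s{\lambda\mu}\Big).\tag{18}$$

To prove the first inequality, put $\rho=\beta-s$ and $\lambda=2\beta t$. The constants satisfy $2\beta s=\rho^2$ and $4\beta+\rho=1/2$. Using $t^q\ge1+q\log t$,
$$2\lambda+\frac\beta\lambda+\mu+\frac{\lambda s}\mu\ \ge\ 4\beta t+\frac1{2t}+2\rho\sqrt t\ \ge\ 1+\rho .$$
This is the first inequality in (18).

For the second, note that $\frac45\lambda+\beta/\lambda\ge2\sqrt{4\beta/5}>0.58>\frac12+\rho$. With $q=2\sqrt{\lambda\mu/5}$, it follows that
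$$\zeta\le\tfrac12-\tfrac\lambda5-\mu\le\tfrac12-q .$$
Since $4s/5>0.15^2$ and $\sqrt\delta/2>0.18$,
$$\sqrt{\frac\delta2\Big(1+\frac s{\lambda\mu}\Big)}\ \ge\ \frac{\sqrt\delta}2\Big(1+\frac{0.15}q\Big)\ \ge\ 0.18+\frac{0.027}q\ \ge\ \frac12-q .$$
The last step uses $2\sqrt{0.027}>0.32$. This proves (18), and hence the lower bound.

*Step 5: equality with two fields.* Set
$$w=\frac1{2\sqrt3},\qquad u=\sqrt{1-w},\qquad\gamma_{1,2}=\frac{1\pm u}2,\qquad k_{1,2}=\sqrt{\gamma_{1,2}}\,\Big(\frac12+w\mp u\Big).$$
Using $w^2=1/12$, one checks that $k_2^2>k_1^2$ and
$$k_1^2+k_2^2=\tfrac12-w,\qquad\sqrt{\gamma_1}k_1+\sqrt{\gamma_2}k_2=2w-\tfrac12,\qquad\sqrt{\gamma_1}k_1-\sqrt{\gamma_2}k_2=-u\big(\tfrac12-w\big).$$
Let $\ell^2=4w/(k_2^2-k_1^2)$. Take both subsystem Hamiltonians to be zero, and take the plant and observer couplings
$$L^p_1=\sqrt{\gamma_1}\,\sigma_-,\qquad L^p_2=\sqrt{\gamma_2}\,\sigma_+,\qquad L^o_1=\ell k_1a^\dagger,\qquad L^o_2=-\ell k_2a .$$
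This cascade is stable, and $\mathbb E\sigma_3\to-u$. Use the estimate $\hat x_3=-u$ and $(\hat x_1-i\hat x_2)/2=a^\dagger/\ell$.

In terms of the annihilation processes $W_1,W_2$, the operator $\epsilon=\sigma_--a^\dagger/\ell$ satisfies
$$d\epsilon=-2w\,\epsilon\,dt+(\sqrt{\gamma_1}\sigma_3-k_1)\,dW_1-(\sqrt{\gamma_2}\sigma_3+k_2)\,dW_2^\dagger .$$
The Itô rule gives, in the steady state,
$$4w\,\mathbb E(\epsilon\epsilon^\dagger+\epsilon^\dagger\epsilon)=1+(1-2u^2)\big(\tfrac12-w\big)=4w\big(\tfrac12+w\big).$$
Therefore $J_\infty=2(\frac12+w)+w=1+\sqrt3/2$.

*Step 6: one field.* Use the couplings $L_1^p+L_2^p$ and $L_1^o+L_2^o$, the same estimate, and the Hamiltonian $\omega Q$ with $Q=\frac12\sigma_3-a^\dagger a$. This Hamiltonian is a sum of plant and observer terms, and the cascade is stable.

The couplings with index 1 lower $Q$ by one, and those with index 2 raise it by one. In the frame rotating with $\omega Q$, the finite linear system of first and second moments therefore equals that of Step 5, plus terms proportional to $e^{\pm2i\omega t}$.

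The averaged system is Hurwitz. By the averaging theorem [14, Thm. 10.4], the long-time moments are within $O(1/\omega)$ of its equilibrium. The error operator commutes with $Q$, so $J_\infty\to1+\sqrt3/2$ as $\omega\to\infty$. ∎

### Proof of Theorem 3

Take $\psi_*$ from (4), together with its optimal estimate. Since $f_n(1/d)\le0<g_n$, we have $p=1-d\nu>0$. Put
$$\eta=\sqrt{\nu/p},\qquad F_k=|k\rangle\langle0|,\qquad L_k=a_k-\eta F_k .$$
Add $d$ further oscillators $b_k$. The network has coupling operators $\sqrt\kappa L_k$ and $b_k$, and Hamiltonian
$$H=\sum_k(F_kb_k+F_k^\dagger b_k^\dagger).$$
Let $\mathcal G$ be its Lindblad generator, and define
$$N=|0\rangle\langle0|+\sum_ka_k^\dagger a_k,\qquad N_b=\sum_kb_k^\dagger b_k,\qquad\Lambda=\sum_kL_k^\dagger L_k .$$

Each coupling operator lowers $M=1+N+N_b$ by one. The Hamiltonian changes $M$ by two, with matrix elements of order $M^{1/2}$. Thus $\mathcal G(M^j)\le C_jM^j$ for every $j$. This standard condition [15] ensures a well-defined evolution with finite moments, so that $\frac d{dt}\mathbb EO=\mathbb E\,\mathcal G(O)$ for the operators used below.

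The drifts of $a_k$ and $b_k$ are $-\frac\kappa2(a_k-\eta F_k)$ and $-\frac12b_k-iF_k^\dagger$. Solving these equations from the vacuum gives $\mathbb Ea_k^\dagger a_k\le\eta^2$ and $\mathbb Eb_k^\dagger b_k\le4$ at all times.

Let $\langle\cdot\rangle$ denote a limit of time averages, along a sequence that realizes the upper limit in the theorem and on which the finitely many averages below converge. Then $\langle\mathcal G(O)\rangle=0$ whenever $\mathbb EO$ is bounded in time. Below, $C$ denotes constants independent of $\kappa$.

*Step 1: the dark subspace.* On the plant and the modes $a_k$, the kernel of $\Lambda$ is spanned by $\psi_*$ and the vectors $\phi_k=|k\rangle|\mathrm{vac}\rangle$. Let $Q$ project onto its orthogonal complement. The operator $\Lambda$ commutes with $N$, whose eigenspaces are finite-dimensional, and $\Lambda\ge N/2-C$. Hence
$$Q(1+N)\le C\Lambda.\tag{19}$$

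Consider $QN=N-|\psi_*\rangle\langle\psi_*|$. The dissipative part of $\mathcal G(QN)$ is at most $-\kappa\Lambda$. Each commutator $[F_k,QN]$ is bounded, and its compression to the kernel of $\Lambda$ is zero. Therefore
$$\kappa\langle\Lambda\rangle\le|\langle[H,QN]\rangle|\le C\langle Q\rangle^{1/2}\langle1+N_b\rangle^{1/2}\le C\langle\Lambda\rangle^{1/2}.$$
Thus $\langle\Lambda\rangle\le C\kappa^{-2}$. Since $N-N_b$ commutes with $H$, we also obtain $\langle N_b\rangle=\kappa\langle\Lambda\rangle\le C\kappa^{-1}$.

*Step 2: the states $\phi_k$ are emptied.* For $O_k=|\phi_k\rangle\langle\psi_*|\,b_k$,
$$\mathcal G(O_k)=\kappa\sum_lL_l^\dagger|\phi_k\rangle\langle\psi_*|L_l\,b_k-\tfrac12O_k+i[H,O_k].$$
The operator $|\phi_k\rangle\langle\psi_*|L_l$ is bounded. The first term therefore has average at most $C\kappa\langle\Lambda\rangle^{1/2}\langle N_b\rangle^{1/2}\le C\kappa^{-1/2}$ in modulus. The second term obeys the same bound.

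Put $[H,O_k]$ in normal order with respect to the $b_l$. Since $F_k\psi_*=\sqrt p\,\phi_k$, it equals $-\sqrt p\,|\phi_k\rangle\langle\phi_k|$ plus bounded operators multiplying $b_l^\dagger b_k$ and $b_lb_k$. The latter terms have averages at most $C\langle N_b\rangle^{1/2}\langle1+N_b\rangle^{1/2}$ in modulus. Hence $\langle|\phi_k\rangle\langle\phi_k|\rangle\le C\kappa^{-1/2}$.

*Step 3: the error.* Let $Q'=1-|\psi_*\rangle\langle\psi_*|$. By (19) and Step 2, $\langle Q'(1+N)\rangle\le C\kappa^{-1/2}$. The error operator $\mathcal E=\sum_\alpha(x_\alpha-\hat x_\alpha)^2$ satisfies $0\le\mathcal E\le C(1+N)$. The triangle inequality gives
$$\langle\mathcal E\rangle^{1/2}\le\langle\psi_*,\mathcal E\psi_*\rangle^{1/2}+\langle Q'\mathcal EQ'\rangle^{1/2}\le J_n^{1/2}+C\kappa^{-1/4}.$$
Taking $\kappa$ large completes the proof. ∎
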